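# LEARNING POSITIVE RELU SUMS AT THE OPTIMAL NOISELESS RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a positive sum of $k$ bias-free ReLUs in $\mathbb R^d$ can be learned to relative $L_2$ error $\epsilon$ in polynomial time from $\epsilon^{-2/3}\,\mathrm{poly}(d,k,\log(1/(\epsilon\delta)))$ noiseless Gaussian examples, where $\delta$ is the failure probability. The exponent $2/3$ is optimal, even for two units and unlimited computation. No separation, conditioning, or lower bound on the weights is assumed. The same algorithm attains uniform error $\epsilon$ on the sphere with the optimal exponent $1$. More generally, its error depends only on the pairs of units that are too close for the sample to separate, and it recovers the target exactly when there is no such pair. The algorithm estimates high-degree moments from the residual of its current hypothesis. The main step is a variance bound for these estimates, obtained by averaging Hermite tests along rays and decomposing the residual into thin wedges.

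## 1 INTRODUCTION

Let $F$ be a nonnegative combination of at most $k$ functions $x\mapsto\max\{v^\top x,0\}$ on $\mathbb R^d$, with $d\ge2$. A learner receives independent examples $(X,F(X))$ with $X\sim\mathcal N(0,I_d)$ and must find $H$ with $\|H-F\|_{L_2}\le\epsilon\|F\|_{L_2}$. Polynomial-time learners for this problem are now known. We determine the exponent of $1/\epsilon$ in the number of examples that such a learner needs.

**Theorem 1.1** (Optimal noiseless rate, informal version of Theorem 5.4)**.** *Positive sums of $k$ ReLUs in $\mathbb R^d$ can be learned to relative $L_2$ error $\epsilon$, with probability at least $1-\delta$, from*
$$\epsilon^{-2/3}\,\mathrm{poly}\big(d,k,\log(1/(\epsilon\delta))\big)$$
*Gaussian examples and with $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ real-arithmetic operations. With $\epsilon^{-1}$ in place of $\epsilon^{-2/3}$, the error bound holds at every unit vector. Neither exponent can be lowered by any learner.*

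Diakonikolas & Kane (2025) learned this class in time $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\epsilon)}$. Fully polynomial learners were then given by Anonymous (2026), Zheng (2026), and Diakonikolas et al. (2026), and Liu & Yan (2027) allowed a fixed number of negative weights. Our starting point is the main theorem of Anonymous (2026), whose sample bound grows as $\epsilon^{-42}$ for fixed $d$ and $k$. The main theorems of Zheng and of Diakonikolas et al. leave the exponent unspecified. Their algorithms also tolerate label noise, under which $\Omega(\epsilon^{-2})$ examples are necessary. Our rate uses exact labels in an essential way, and we have not optimized the exponents of $d$ and $k$. Table 1 compares the guarantees.

Table 1: Noiseless Gaussian learning of positive ReLU sums to relative $L_2$ error $\epsilon$ with constant confidence. Logarithmic factors are omitted. The last four algorithms run in time $\mathrm{poly}(d,k,1/\epsilon)$.

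| Work | Examples | Output |
|---|---|---|
| Diakonikolas & Kane (2025) | $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\epsilon)}$ | Succinct polynomial |
| Anonymous (2026) | $\mathrm{poly}(d,k)\,\epsilon^{-42}$ | Tensor-train polynomial |
| Zheng (2026) | $\mathrm{poly}(d,k,1/\epsilon)$ | Positive ReLU sum |
| Diakonikolas et al. (2026) | $\mathrm{poly}(d,k,1/\epsilon)$ | Linear term and $k$ absolute values |
| This paper | $\mathrm{poly}(d,k)\,\epsilon^{-2/3}$ | Gated linear sum |
| Lower bound (this paper) | $\Omega(\epsilon^{-2/3})$ | Any |

Theorem 1.1 is the worst case of a bound for each individual target. Proposition 5.2 uses about $1/r$ examples, and its error is at most $7k$ times the largest value of
$$(\text{smaller weight})\times(\text{distance})^{3/2}$$
among pairs of directions at distance at most $r$. Proposition 5.3 gives a two-point lower bound in terms of the same quantity. If all distinct directions are more than $r$ apart, the error is zero, however small the weights are.

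The obstacle is that an average of $N$ labels has relative error $N^{-1/2}$, whereas we need error $N^{-3/2}$. We therefore compute the moments of the current hypothesis $H$ exactly and estimate only those of $F-H$, in the manner of sequential control variates (Halton, 1962). The residual may be concentrated on thin wedges, and a high-degree test may be large on those same wedges. We control this interaction with two new estimates, Lemmas 2.2 and 4.1. Suppressing polynomial factors in $d$ and $k$, they give degree-$2s$ moments to accuracy $s\|F-H\|_{L_2}/\sqrt N$.

These moments locate a unit of weight $w$ to a distance $\phi$ with $w\phi^2\lesssim\|F-H\|_{L_2}/\sqrt N$. In the other direction, a unit located to distance $\phi$ adds about $w\phi^{3/2}$ to the next residual. So the unit that dominates the residual keeps improving until $\phi\approx1/N$, which gives the rate $N^{-3/2}$.

Several ingredients come from earlier work. Recursive tensor subspaces are due to Liu & Li (2022) and Diakonikolas & Kane (2025). We use the version of Anonymous (2026), with Hermite-coordinate tensor trains, balanced products, and factor alignment. Zheng (2026) uses the $\phi^{3/2}$ tangent approximation and locates units at scales that depend on their weights. Zheng (2026) and Liu & Yan (2027) extract directions by sampling from a tensor subspace, and Lemma 2.4 is a variant of that idea. Reading coefficients from slope changes along a random line is familiar from query learning (Chen et al., 2021). Here it appears only in the analysis, as part of a small-ball argument in the sense of Mendelson (2015).

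## 2 RADIAL TESTS AND TENSOR SUBSPACES

Write $X=\chi\omega$, where $\chi=\|X\|$ and the uniform unit vector $\omega$ are independent. Unmarked vector norms are Euclidean, $\|f\|_{L_2}$ is the Gaussian norm, and $\|f\|_\infty:=\sup_{\|x\|=1}|f(x)|$. For unit vectors put $P_u^\perp:=I-uu^\top$ and $\theta(u,v):=\min\{\|u-v\|,\|u+v\|\}$. Every $\mathrm{poly}(\cdot)$ is a fixed polynomial with absolute coefficients. As in the earlier fully polynomial learners, we count exact real operations, including square roots, symmetric eigendecompositions, and random draws. We make no claim about bit complexity.

Since $2\max\{t,0\}=t+|t|$, every positive ReLU sum belongs to the class $\mathcal F_{d,k}$ of functions
$$F(x)=a^\top x+\sum_i w_i|v_i^\top x|$$
with at most $k$ terms, weights $w_i>0$, and unit vectors $v_i$ on distinct lines. We allow any $a\in\mathbb R^d$. With $\theta_{ij}:=\theta(v_i,v_j)$ and $\max\emptyset:=0$, define
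$$\Omega_r:=\max_{i\ne j,\ \theta_{ij}\le r}\min\{w_i,w_j\}\,\theta_{ij}^{3/2},\qquad \Omega_r^\infty:=\max_{i\ne j,\ \theta_{ij}\le r}\min\{w_i,w_j\}\,\theta_{ij}.$$

A *gated sum* on a list $U=(u_j)$ of unit vectors is a function
$$f(x)=a^\top x+\sum_j\operatorname{sgn}(u_j^\top x)\,b_j^\top x,\qquad a,b_j\in\mathbb R^d,$$
where $\operatorname{sgn}(0):=1$. Both $F$ and our hypotheses are gated sums. For unit $v$ and $y$, the error $\Delta_{v,y}(x):=|v^\top x|-\operatorname{sgn}(y^\top x)v^\top x$ caused by a misplaced gate satisfies
$$\|\Delta_{v,y}\|_{L_2}\le\|v-y\|^{3/2},\qquad\|\Delta_{v,y}\|_\infty\le2\|v-y\|,\qquad\Pr[\Delta_{v,y}(X)\ne0]\le\|v-y\|/2.\tag{1}$$
Indeed, $\Delta_{v,y}$ vanishes unless the two signs differ, and there it equals $2|v^\top x|\le2|(v-y)^\top x|$. If $\vartheta$ is the angle between $v$ and $y$, this event has probability $\vartheta/\pi$. Polar coordinates give $\|\Delta_{v,y}\|_{L_2}^2=\frac8\pi\int_0^\vartheta\sin^2t\,dt\le\frac8{3\pi}(2\sin\frac\vartheta2)^3$.

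Let $h_n$ and $h_\alpha$ be the orthonormal Hermite polynomials in one and in $d$ variables. For symmetric tensors $A$ of order $n$, let $A\mapsto p_A$ be the linear map that sends $v^{\otimes n}$ to $h_n(v^\top x)$ for unit $v$. We store $A$ through the array of Hermite coefficients of $p_A$, indexed by $\{0,\dots,n\}^d$ and written as a tensor train (TT) with $d$ cores. The next lemma collects the facts we take from Anonymous (2026, Lemmas 2.1, 2.2, and 4.1, and Proposition 2.4).

**Lemma 2.1** (Known tools)**.**

*(a) The coefficient array and $p_A$ both have norm $\|A\|_F$. For even $n\ge2$ and unit $v$, we have $\mathbb E[|v^\top X|p_A(X)]=c_n\langle A,v^{\otimes n}\rangle$, where $c_{2j}=\sqrt{2/\pi}\,(-1)^{j-1}(2j-3)!!/\sqrt{(2j)!}$. By Stirling's formula, $|c_n|=\Theta(n^{-5/4})$.*

*(b) A linear combination of $k$ powers $v_i^{\otimes n}$ has TT rank at most $k(n+1)$. The rank of $\mathrm{Sym}(A\otimes A')$ is at most the product of the two ranks. Erasing the entries of total degree other than $n$ multiplies the rank by at most $n+1$. These operations, linear combinations, inner products, and evaluation of $p_A$ take time polynomial in $d$, the degrees, and the ranks.*

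*(c) For $Z,Z'\in\mathbb R^{J\times k}$ there is an orthogonal $O$ with $\|Z-Z'O\|_F^2\le\|ZZ^\top-Z'Z'^\top\|_*$.*

Differentiating $\mathbb E[|z^\top X|p_A(X)]=c_n\|z\|^{1-n}\langle A,z^{\otimes n}\rangle$ at a unit vector $u$ in direction $b$ gives
$$\mathbb E[\operatorname{sgn}(u^\top X)(b^\top X)p_A(X)]=c_n\big\langle A,\ n\,\mathrm{Sym}(b\otimes u^{\otimes(n-1)})-(n-1)(u^\top b)u^{\otimes n}\big\rangle.\tag{2}$$
Thus the moments of a known gated sum can be computed without examples.

Call a function $q$ on the sphere *$S$-spread* if
$$\mathbb E\big[q(\omega)^2\mathbf 1\{|u^\top\omega|\le t\}\big]\le St\qquad\text{for all unit }u\text{ and all }t>0.$$
Taking $t=1$ shows that $\mathbb E[q(\omega)^2]\le S$.

**Lemma 2.2** (Radially averaged tests)**.** *Let $A$ be symmetric of order $n\ge2$ with $\|A\|_F\le1$, and put $q_A(y):=\mathbb E[\chi\,p_A(\chi y)]$. Every gated sum $f$ satisfies*
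$$\mathbb E[f(X)p_A(X)]=\mathbb E[f(\omega)q_A(\omega)].$$
*The function $q_A$ is $\mathrm{poly}(d)n^{-1/2}$-spread and can be evaluated in polynomial time from a TT for $A$. The constant function $1$ is $\mathrm{poly}(d)$-spread.*

*Proof.* The identity follows from $f(\chi\omega)=\chi f(\omega)$. To evaluate $q_A(y)$, interpolate the univariate polynomial $t\mapsto p_A(ty)$ and substitute the known moments of $\chi$.

We first show that a homogeneous function cannot concentrate on one Hermite degree. Let $g(x)=\|x\|^\gamma q(x/\|x\|)$, where $q$ is a polynomial and $\gamma\in\{1,2\}$. Write $g_\alpha$ for its Hermite coefficients and $g^{(n)}$ for its component of degree $n$. Expand Euler's identity $x^\top\nabla g=\gamma g$ using the three-term recurrence and $\mathbb E[(\partial_jg)h_\alpha]=\sqrt{\alpha_j+1}\,g_{\alpha+e_j}$. This gives
$$(\gamma-|\alpha|)g_\alpha=\sum_j\sqrt{(\alpha_j+1)(\alpha_j+2)}\,g_{\alpha+2e_j}.$$
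For $|\alpha|=n$, Cauchy–Schwarz bounds the square of the right side by $(n+d)\sum_j(\alpha_j+2)g_{\alpha+2e_j}^2$. Summing over $\alpha$,
$$(n-\gamma)^2\|g^{(n)}\|_{L_2}^2\le(n+d)(n+2)\|g^{(n+2)}\|_{L_2}^2.$$
For $n\ge14d$ this implies $\|g^{(n+2)}\|_{L_2}^2\ge(1-7d/n)\|g^{(n)}\|_{L_2}^2$. Iterating gives $\|g^{(n+2j)}\|_{L_2}^2\ge\frac12\|g^{(n)}\|_{L_2}^2$ for $0\le j\le n/(14d)$. Hence
$$\|g^{(n)}\|_{L_2}^2\le(28d/n)\|g\|_{L_2}^2,$$
which also holds trivially for $1\le n<14d$.

Now let $p$ have pure Hermite degree $n\ge1$, and take $q(y)=\mathbb E[\chi^\gamma p(\chi y)]$. Then $\mathbb E[q(\omega)^2]=\mathbb E[g^{(n)}p]$ and $\|g\|_{L_2}^2\le2d^2\,\mathbb E[q(\omega)^2]$. It follows that
$$\mathbb E[q(\omega)^2]\le56d^3\|p\|_{L_2}^2/n.$$
Apply this to $p_A$ with $\gamma=1$ and to each $\partial_jp_A$ with $\gamma=2$. Since $\partial_jq_A(y)=\mathbb E[\chi^2(\partial_jp_A)(\chi y)]$ and $\sum_j\|\partial_jp_A\|_{L_2}^2\le n$, we obtain
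$$\mathbb E[q_A(\omega)^2]\le56d^3/n,\qquad\mathbb E\|\nabla q_A(\omega)\|^2\le112d^3.$$

Finally, put $Q(x):=\|x\|q_A(x/\|x\|)$, so that $\|\nabla Q(X)\|^2\le q_A(\omega)^2+\|\nabla q_A(\omega)\|^2$. Let $\psi(t)$ be the standard normal density at $t$ times $\mathbb E[Q(X)^2\mid u^\top X=t]$. Then
$$\sup\psi\le\int|\psi'|\le\mathbb E[\chi Q(X)^2]+2\|Q\|_{L_2}\|\nabla Q\|_{L_2}\le\mathrm{poly}(d)\,n^{-1/2}.$$
The conditions $|u^\top\omega|\le t$ and $\chi\le3\sqrt d$ imply $|u^\top X|\le3\sqrt d\,t$. Also $\mathbb E[\chi^2\mathbf 1\{\chi\le3\sqrt d\}]\ge d-\mathbb E[\chi^4]/(9d)\ge d/2$. Therefore
$$\tfrac d2\,\mathbb E\big[q_A(\omega)^2\mathbf 1\{|u^\top\omega|\le t\}\big]\le6\sqrt d\,t\sup\psi.$$
The same calculation with $Q(x)=\|x\|$ handles the constant function. □

We need TT rounding to increase errors by a factor close to one. Rounding with an enlarged rank is studied by Mahankali et al. (2024). We include a proof of the form we use, which measures distance to the comparator.

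**Lemma 2.3** (Rounding toward a comparator)**.** *Given a $d$-mode TT $A$, an integer $R_0\ge1$, and $\eta>0$, one can compute in polynomial time a TT $\widehat A$ of rank at most $R_1:=R_0+\lceil dR_0/\eta^2\rceil$ such that $\|\widehat A-B\|_F\le(1+\eta)\|A-B\|_F$ for every $B$ of TT rank at most $R_0$.*

*Proof.* Use the rounding algorithm of Oseledets (2011) with rank cap $R_1$. It returns $\Pi A$ for $\Pi:=\Pi_{d-1}$, defined as follows. Set $\Pi_0=I$. Let $\Pi_j$ act on the first $j$ modes by projecting onto the leading $R_1$ left singular vectors of the $j$th unfolding of $\Pi_{j-1}A$, omitting zero singular values. These projectors are nested, so the $D_j:=\Pi_{j-1}-\Pi_j$ are mutually orthogonal projectors with sum $I-\Pi$.

Put $E:=A-B$. In the $j$th unfolding, $\Pi_{j-1}B$ has rank at most $R_0$. Weyl's inequality therefore gives $\|D_jA\|_{\rm op}\le\|E\|_F/\sqrt{R_1-R_0}$. Multiply $D_jB=D_jA-D_jE$ on the right by the projector onto the row space of $B$ to get
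$$\|D_jB\|_F\le\sqrt{R_0}\,\|D_jA\|_{\rm op}+\|D_jE\|_F\le\eta\|E\|_F/\sqrt d+\|D_jE\|_F.$$
By Minkowski's inequality, $\|(I-\Pi)B\|_F\le\eta\|E\|_F+\|(I-\Pi)E\|_F$. Hence
$$\|\Pi A-B\|_F^2=\|\Pi E\|_F^2+\|(I-\Pi)B\|_F^2\le(1+\eta)^2\|E\|_F^2.\qquad\square$$

**Lemma 2.4** (Sampling a direction)**.** *Let $P$ project onto a space of symmetric order-$s$ tensors, given by an orthonormal TT basis of size at most $k$. In polynomial time one can sample a unit vector $u$ such that, for each unit $v$ with $\|(I-P)v^{\otimes s}\|_F\le1/10$,*
$$\Pr\big[\theta(u,v)^2\le24d/s\big]\ge1/(100k).$$

*Proof.* If $P=0$, return $e_1$. Otherwise let $\mu$ be the $d$-fold product of the Gauss–Hermite rule with $s+3$ nodes, which is computed by one eigendecomposition. The measure $\mu$ agrees with the Gaussian on polynomials of degree at most $2s+5$ in each variable. Choose a basis element $A$ uniformly and draw $x$ from $p_A^2\mu$. The coordinates can be drawn in order, because each marginal is a TT contraction. Return $x/\|x\|$, or $e_1$ if $x=0$.

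Under the probability measure $h_s(v^\top x)^2\mu$, exactness of the rule gives
$$\mathbb E(v^\top x)^2=2s+1,\qquad\mathbb E(v^\top x)^4=6s^2+6s+3\le3(2s+1)^2,\qquad\mathbb E\|P_v^\perp x\|^2=d-1.$$
By the Paley–Zygmund and Markov inequalities, the event $\mathcal E:=\{(v^\top x)^2\ge s,\ \|P_v^\perp x\|^2\le24d\}$ has probability at least $1/12-1/24=1/24$ under this measure. On $\mathcal E$ the output is within $\sqrt{24d/s}$ of $\pm v$.

For $A':=Pv^{\otimes s}$, the triangle inequality gives $\|p_{A'}\mathbf 1_{\mathcal E}\|_{L_2(\mu)}\ge24^{-1/2}-1/10\ge1/10$. Since $\|A'\|_F\le1$, the sum of $p_A^2$ over the basis is at least $p_{A'}^2$ pointwise. The sampler therefore hits $\mathcal E$ with probability at least $1/(100k)$. □

## 3 THE LEARNER

The learner keeps a growing list of candidate directions. Algorithm 1 alternates between fitting a gated sum on that list and searching for better directions with the residual of the fit. Nearby gates make individual coefficients unstable, so the fit is controlled through sums of coefficients over clusters.

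Let $U$ have at most $m$ entries, and set $\sigma_0:=1/(200m^2)$. Two entries are *linked at scale $\sigma$* if their $\theta$-distance is at most $\sigma$. A connected component at scale $\sigma_0$ has diameter at most $1/200$. We may therefore choose signs so that $\|u-u'\|=\theta(u,u')$ inside each such component, and we always do so. Negating both $u_j$ and $b_j$ changes a gated sum only on a null set. For $\sigma\le\sigma_0$, a *$\sigma$-cluster* is a set of entries that is connected at scale $\sigma$ and has $\theta$-distance at least $\sigma$ from all other entries. Its diameter is at most $(m-1)\sigma$.

Fix a base scale $\sigma_*\in[0,\sigma_0]$ and call the components at that scale *groups*. Starting from the groups, repeatedly merge the two closest sets while their distance is at most $\sigma_0$. Let $\mathcal T$ consist of the following pairs:

- $(G,\sigma_*)$ for each group $G$;
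- $(G,\sigma)$ and $(G',\sigma)$ for each merge of $G$ and $G'$ at distance $\sigma$;
- $(G,\sigma_0)$ for each set $G$ left at the end.

Merge distances are nondecreasing, so $G$ is a $\sigma$-cluster whenever $(G,\sigma)\in\mathcal T$. For a gated sum $f$ on $U$, put $B_G:=\sum_{u_j\in G}b_j$ and
$$[f]:=\|a\|+\max_{(G,\sigma)\in\mathcal T,\ u\in G}\big(\sigma^{3/2}\|B_G\|+\sigma^{1/2}\|P_u^\perp B_G\|\big).$$
This is an efficiently computable seminorm of the coefficients of $f$.

The input includes a resolution $r\in(0,1/2]$. For a positive integer $\ell$, put $\rho:=2^{-\ell}$, let $T$ be the least power of two with $T\ge24d/\rho^2$, and set
$$\nu:=1+\log_2T,\qquad p:=\frac{\delta}{2k(\ell+1)+1},\qquad m:=1+k(\ell+1)\nu\lceil100k\ln(2k/p)\rceil,\qquad\sigma_*:=\frac r{200m^2}.$$
Let $N=\mathrm{poly}(d,m)\,\sigma_*^{-1}\log(1/\sigma_*)$ be the sample size of Lemma 4.1, taken to be at least $1/\sigma_*$. Choose the least $\ell$ for which $\rho\le1/(100kN)$. Since $N$ grows only polynomially with $\ell$, writing $\lambda:=\log(dk/(r\delta))$ we have
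$$\ell=O(\lambda),\qquad m=O(k^2\lambda^3),\qquad N\le1/\rho\le r^{-1}\mathrm{poly}(d,k,\lambda),\qquad\rho\le\sigma_*.\tag{3}$$
Let $V$ and $\Lambda\ge1$ be the polynomials in $d,m$ from Corollary 4.3 and Lemma 5.1. The remaining parameters are
$$\kappa:=\frac{\sqrt\rho}{28k^2\Lambda},\qquad\xi:=\frac{\kappa}{60000\,dk\nu},\qquad J_0:=\max\{d,k^2\}.$$
The estimator $\mathrm{MoM}$ returns the median of $2\lceil\log_2(2\nu J_0^2/p)\rceil+1$ averages, each over $\lceil8VJ_0^2/\xi^2\rceil$ examples. An example supplies $F(\omega)=F(X)/\|X\|$. No parameter depends on the scale of $F$ or of the residual.

**Algorithm 1** Learner at resolution $r$

**Require:** Gaussian examples of $F\in\mathcal F_{d,k}$; parameters $0<r,\delta\le1/2$.
**Ensure:** A gated sum satisfying Proposition 5.2.

1. Set $U\leftarrow(e_1)$.
2. Repeat $k(\ell+1)$ times: set $H\leftarrow\mathrm{Fit}(U)$ and append $\mathrm{Search}(H)$ to $U$.
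3. Return $\mathrm{Fit}(U)$.

**Algorithm 2** $\mathrm{Search}(H)$

**Require:** A gated sum $H$ with at most $m$ gates; fresh examples at each degree.
**Ensure:** A list of directions satisfying Lemma 4.4.

For $s=1,2,4,\dots,T$:

1. Form an orthonormal basis $A_1,\dots,A_J$ of the candidate space. This space is $\mathbb R^d$ if $s=1$, and otherwise the span of $\{\mathrm{Sym}(A\otimes A'):A,A'\in\mathcal V_{s/2}\}$. If $J=0$, set $\mathcal V_s=\{0\}$ and go to step 5.
2. With $A_{jl}:=\mathrm{Sym}(A_j\otimes A_l)$, use (2) and one common batch to compute
$$\widetilde\Sigma_{jl}\leftarrow c_{2s}^{-1}\Big(\mathbb E[H(X)p_{A_{jl}}(X)]+\mathrm{MoM}\big((F-H)(\omega)\,q_{A_{jl}}(\omega)\big)\Big).$$
3. Keep at most $k$ of the largest positive eigenvalues of $\widetilde\Sigma$, discarding the rest only after $k$ have been kept. Factor the result as $\widehat Z\widehat Z^\top$ with $\widehat Z\in\mathbb R^{J\times k}$.
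4. Round each tensor $Z_j:=\sum_l\widehat Z_{lj}A_l$ by Lemma 2.3 with $R_0=k(s+1)$ and $\eta=1/(2\nu)$. Erase the entries of total degree other than $s$, and let $\mathcal V_s$ be the span of the $k$ results.
5. Output $\lceil100k\ln(2k/p)\rceil$ independent directions drawn from $\mathcal V_s$ by Lemma 2.4.

**Algorithm 3** $\mathrm{Fit}(U)$

**Require:** A nonempty list $U$ of at most $m$ directions; fresh examples.
**Ensure:** A gated sum satisfying Lemma 5.1.

1. On each of $2\lceil\log_2(1/p)\rceil+1$ batches of $N$ examples, compute a least-squares gated sum on $U$.
2. Select the solution $\widehat f$ whose median $[\cdot]$-distance to all the solutions is smallest. Let $\widehat a$ and $\widehat B_G$ be its linear coefficient and its group sums.
3. For each group $G$, pick $u_G\in G$. Set $y_G\leftarrow\widehat B_G/\|\widehat B_G\|$ if this vector is defined and within Euclidean distance $10m\sigma_*$ of $u_G$. Otherwise set $y_G\leftarrow u_G$.
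4. Return $H(x)=\widehat a^\top x+\sum_G\operatorname{sgn}(y_G^\top x)\widehat B_G^\top x$.

## 4 WHY RESIDUAL TESTS WORK

The first two lemmas show that the size of a gated sum controls its cluster sums, and that the cluster sums control where the function can be large. The powers of $\sigma$ in the two directions cancel exactly.

**Lemma 4.1** (Values control cluster sums)**.** *For every list $U$ of at most $m$ entries and every $\sigma_*\in[0,\sigma_0]$, each gated sum $f$ on $U$ satisfies*
$$[f]\le\mathrm{poly}(m)\|f\|_{L_2}.$$
*If $\sigma_*>0$, a Gaussian sample of size $N=\mathrm{poly}(d,m)\sigma_*^{-1}\log(1/\sigma_*)$ has the following property with probability at least $0.99$: all such $f$ satisfy $[f]\le\mathrm{poly}(m)\|f\|_N$, where $\|f\|_N$ is the root mean square on the sample.*

*Proof.* Let $K:=Cm^7$ for a large absolute constant $C$. Fix a $\sigma$-cluster $G$ with $\sigma>0$, a member $u\in G$, and $M>0$. Write $B:=B_G$. We claim that
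$$\Pr[|f(X)|\ge M]<\sigma/K\quad\Longrightarrow\quad\sigma\|B\|+\|P_u^\perp B\|\le KM.\tag{4}$$

Let $X'$ be an independent copy of $X$, and put $X(t):=X\cos t+X'\sin t$. Each $X(t)$ is standard Gaussian. A *crossing* of $u_j$ is a zero of $t\mapsto u_j^\top X(t)$, and these occur with period $\pi$. Let $t_0\in[0,2\pi)$ be the upward crossing of $u$. Let $Y$ and $Y'$ be the position and velocity of the curve at $t_0$. The time $t_0$ depends only on $(u^\top X,u^\top X')$. Hence $Y$ and $P_u^\perp Y'$ are standard Gaussian in $u^\perp$, and $u^\top Y'$ is the length of a standard planar Gaussian vector.

Put $\tau:=\sigma/(20m^4)$. Under the hypothesis of (4), each of the following events fails with probability at most $0.1$.

1. The set $\{t\in[0,2\pi):|f(X(t))|\ge M\}$ has length at most $\tau/4$.
2. Every crossing of a member of $G$ is more than $m\tau$ from every crossing of a nonmember.
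3. $u^\top Y'\ge0.4$.
4. Every $u'\in G$ has $|u'^\top Y|\le20m^2\sigma$ and $|u'^\top P_u^\perp Y'|\le20m^2\sigma$.
5. $|B^\top Y|\ge\|P_u^\perp B\|/8$.
6. $|B^\top P_u^\perp Y'|\le2\|P_u^\perp B\|$.

Events 1 and 4 follow from Markov's inequality, using $K\ge1600\pi m^4$ and $\|P_u^\perp u'\|\le m\sigma$. Events 3, 5, and 6 are elementary Gaussian estimates.

For event 2, take a member $u'$ and a nonmember $u''$. Their angle $\vartheta$ satisfies $\sin\vartheta\ge\sigma/\sqrt2$. Put $\zeta':=(u'^\top X,u'^\top X')$ and define $\zeta''$ likewise. The absolute sine of the difference between their crossing times is
$$\frac{|\det(\zeta',\zeta'')|}{\|\zeta'\|\|\zeta''\|}=\frac{|Z|\sin\vartheta}{\|\zeta''\|},$$
where $Z$ is standard normal. If this is at most $m\tau$, then $\|\zeta''\|>5m$ or $|Z|\le5\sqrt2\,m^2\tau/\sigma$. These two events have total probability at most $0.4/m^2$, and there are at most $m^2/4$ pairs.

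Fix a curve on which all six events hold. For $u'\in G$, events 3 and 4 give $u'^\top Y'\ge0.99\cdot0.4-0.1>1/4$. So $u'$ has an upward crossing within $80m^2\sigma\le0.4$ of $t_0$. Call these crossings *central*.

List the crossings of all entries in increasing order, with multiplicity. Cut the list into *runs* wherever a gap exceeds $\tau$. Since $m\tau<\pi$, a run has at most $m$ crossings and length at most $m\tau$. By event 2, a run that contains a central crossing contains only central crossings.

Each such run is flanked by two open intervals of length $\tau$ that contain no crossing and lie within $81m^2\sigma$ of $t_0$. On either interval, $f(X(t))=g^\top X(t)$ for the constant vector $g=a+\sum_j\operatorname{sgn}(u_j^\top X(t))b_j$. Across the run, $g$ increases by twice the sum of the corresponding $b_j$. Consequently $2B$ is a sum of at most $m$ differences of flanking vectors $g$.

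By event 1, the first and last thirds of a flanking interval contain times $t_1$ and $t_2$ at which $|f|<M$. For every $t$,
$$g^\top X(t)=\frac{f(X(t_1))\sin(t_2-t)+f(X(t_2))\sin(t-t_1)}{\sin(t_2-t_1)},\qquad\sin(t_2-t_1)\ge\tau/5.$$
Evaluating this expression and its derivative at $t_0$ gives $|g^\top Y|=O(m^6M)$ and $|g^\top Y'|=O(m^4M/\sigma)$. Thus $|B^\top Y|=O(m^7M)$ and $\sigma|B^\top Y'|=O(m^5M)$. Event 5 now bounds $\|P_u^\perp B\|$. Events 3 and 6 give $0.4|u^\top B|\le|B^\top Y'|+2\|P_u^\perp B\|$. This proves (4).

For the linear coefficient, note that $f(X)-f(-X)=2a^\top X$ almost surely and $\Pr[|a^\top X|\ge\|a\|/8]\ge0.9$. Hence $\Pr[|f(X)|\ge M]<\sigma_0/K$ implies $\|a\|\le8M$.

By Markov's inequality, the hypothesis of (4) holds for every $M>\sqrt{K/\sigma}\,\|f\|_{L_2}$. Multiplying its conclusion by $\sqrt\sigma$ gives
$$\sigma^{3/2}\|B\|+\sigma^{1/2}\|P_u^\perp B\|\le K^{3/2}\|f\|_{L_2}.$$
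The bound on $a$ follows in the same way, and pairs with $\sigma=0$ contribute nothing. This proves the first assertion.

The sets $\{|f|\ge M\}$ are unions of two halfspaces in a feature space of dimension at most $(m+1)d$, so they have VC dimension $O(md)$. We use the relative deviation bound of Vapnik and Chervonenkis (see Anthony & Shawe-Taylor, 1993). For a class of VC dimension $D$ and $\pi_0\le1/2$, it says that a sample of size $O(D\pi_0^{-1}\log(1/\pi_0))$ gives every set of probability at least $\pi_0$ an empirical frequency of at least half its probability, except with probability $0.01$. Take $\pi_0=\sigma_*/K$. On this event, for every $\sigma\ge\sigma_*$, the hypothesis of (4) holds whenever $M>\sqrt{2K/\sigma}\,\|f\|_N$. The second assertion follows as before. □

**Lemma 4.2** (Wedge decomposition)**.** *Let $f$ be a gated sum on $U$. For each group $G$, let $y_G$ be a unit vector within Euclidean distance $10m\sigma_*$ of a member of $G$. Put $g(x):=a^\top x+\sum_G\operatorname{sgn}(y_G^\top x)B_G^\top x$, where the sum is over groups. For every $S$-spread $q$,*
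$$\mathbb E[g(\omega)^2q(\omega)^2]\le\mathrm{poly}(m)\,S\,[f]^2.$$
*In particular $\|g\|_{L_2}\le\mathrm{poly}(d,m)[f]$. If $\sigma_*>0$, then also $\|g\|_\infty\le\mathrm{poly}(m)\sigma_*^{-1/2}[f]$.*

*Proof.* Follow the merges that define $\mathcal T$. Suppose that $G$ and $G'$, with gates $y$ and $y'$, merge at distance $\sigma>\sigma_*$. Give their union the gate $y$. This changes the function by
$$\big(\operatorname{sgn}(y^\top x)-\operatorname{sgn}(y'^\top x)\big)B_{G'}^\top x.$$
Each gate stays within $10m\sigma_*$ of a member of its set, so $\|y-y'\|\le21m\sigma$. Let $u'\in G'$ be within $10m\sigma_*$ of $y'$. At a unit vector $x$ where the change is nonzero, $|y'^\top x|\le21m\sigma$ and hence $|u'^\top x|\le31m\sigma$. At such a point,
$$|B_{G'}^\top x|\le31m\sigma\|B_{G'}\|+\|P_{u'}^\perp B_{G'}\|\le31m\,\sigma^{-1/2}[f].$$
The sets left after the last merge have $\|B_G\|\le\sigma_0^{-3/2}[f]$. Index the fewer than $m$ merges by $e$, with distances $\sigma_e$ and members $u'_e$. For every unit $x$ we have shown
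$$|g(x)|\le\mathrm{poly}(m)[f]\Big(1+\sum_e\sigma_e^{-1/2}\mathbf 1\{|u_e'^\top x|\le31m\sigma_e\}\Big).$$
This gives the uniform bound. The square of the $e$th summand integrates against $q^2$ to at most $31mS$, so Cauchy–Schwarz gives the first bound. Taking $q=1$ and using $\|g\|_{L_2}^2=d\,\mathbb E[g(\omega)^2]$ gives the $L_2$ bound. □

**Corollary 4.3** (Variance of a residual test)**.** *There is $V=\mathrm{poly}(d,m)$ such that every gated sum $f$ with at most $2m$ gates, and every symmetric $A$ of order $2s\ge2$ with $\|A\|_F\le1$, satisfy*
$$c_{2s}^{-2}\,\mathbb E[f(\omega)^2q_A(\omega)^2]\le Vs^2\|f\|_{L_2}^2.$$

*Proof.* Apply Lemmas 4.1 and 4.2 to the gates of $f$, with $2m$ in place of $m$ and with base scale zero. Then $g=f$ almost everywhere. Lemma 2.2 supplies $S=\mathrm{poly}(d)s^{-1/2}$, and $c_{2s}^{-2}=O(s^{5/2})$. □

The estimation error thus grows linearly with the degree. Products of subspaces also lose accuracy at a linear rate, so the search costs no further power of $s$.

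**Lemma 4.4** (One search)**.** *Put $\mathrm{err}:=\|F-H\|_{L_2}$, and let $\phi_i'$ be the $\theta$-distance from $v_i$ to the output of $\mathrm{Search}(H)$. With probability at least $1-p$, every unit satisfies*
$$\phi_i'\le\rho\qquad\text{or}\qquad w_i\phi_i'^2\le\kappa\cdot\mathrm{err}.$$

*Proof.* Let $\Gamma$ be the matrix with columns $\sqrt{w_i}\,v_i^{\otimes s}$, padded with zeros to $k$ columns. Let $Q$ and $P_s$ project onto the candidate space and onto $\mathcal V_s$. Put $L_s:=\|(I-P_s)\Gamma\|_F^2$ and $L_{1/2}:=0$.

By Lemmas 2.1(a) and 2.2, the matrix $\widetilde\Sigma$ estimates the restriction $\Sigma$ of $\Gamma\Gamma^\top$ to the candidate space. The residual $F-H$ has at most $k+m\le2m$ gates. By Corollary 4.3 and Chebyshev's inequality, one block misses a given entry by more than $\xi s\,\mathrm{err}/J_0$ with probability at most $1/8$. A median of $b$ blocks then fails with probability at most $2^{-b/2}$. Since $J\le J_0$, a union bound shows that, with probability at least $1-p/2$,
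$$\|\widetilde\Sigma-\Sigma\|_{\rm op}\le\xi s\,\mathrm{err}\qquad\text{at all }\nu\text{ degrees}.$$

The matrix $\Sigma$ is positive semidefinite of rank at most $k$. By Weyl's inequality, every eigenvalue discarded in step 3 has magnitude at most $\xi s\,\mathrm{err}$. Hence $\|\widehat Z\widehat Z^\top-\Sigma\|_*\le4k\xi s\,\mathrm{err}$. Let $Z$ have columns $Z_j$. Lemma 2.1(c) and Pythagoras give an orthogonal $O$ with
$$\|Z-\Gamma O\|_F^2\le4k\xi s\,\mathrm{err}+\|(I-Q)\Gamma\|_F^2.$$

For $s\ge2$, put $z:=P_{s/2}v_i^{\otimes s/2}$. The tensor $\mathrm{Sym}(z\otimes z)$ lies in the candidate space, and its squared distance from $v_i^{\otimes s}$ is at most $1-\|z\|_F^4\le2(1-\|z\|_F^2)$. Therefore $\|(I-Q)\Gamma\|_F^2\le2L_{s/2}$. This also holds for $s=1$.

Each column of $\Gamma O$ has TT rank at most $k(s+1)$ and is supported on total degree $s$. Step 4 therefore increases its distance from the corresponding $Z_j$ by a factor of at most $1+\eta$. We conclude that
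$$\frac{L_s}s\le(1+\eta)^2\Big(\frac{L_{s/2}}{s/2}+4k\xi\,\mathrm{err}\Big).$$
Since $(1+\eta)^{2\nu}<3$, it follows that $L_s\le12k\nu\xi s\,\mathrm{err}$ at every degree.

For unit $i$, let $s$ be the largest degree in the search with $1200k\nu\xi s\,\mathrm{err}\le w_i$. If there is none, then $w_i\phi_i'^2\le2w_i\le\kappa\cdot\mathrm{err}$. Otherwise $\|(I-P_s)v_i^{\otimes s}\|_F^2\le L_s/w_i\le1/100$. Lemma 2.4 then gives $\phi_i'^2\le24d/s$, except with probability $p/(2k)$. If $s=T$, this yields $\phi_i'\le\rho$. If $s<T$, maximality gives $w_i<2400k\nu\xi s\,\mathrm{err}$, and so $w_i\phi_i'^2\le57600\,dk\nu\xi\,\mathrm{err}\le\kappa\cdot\mathrm{err}$. □

## 5 ERROR AND SAMPLE BOUNDS

We now bound the error of a fit in terms of the quality of its list, and show that each search improves the list until that error is small. A two-point argument then shows that the resulting rate is optimal.

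For a list $U$, let $\phi_i:=\min_{u\in U}\theta(v_i,u)$ and
$$\Phi(U):=\sum_{i:\ \phi_i>\rho}w_i\phi_i^{3/2}.$$
Units within $\rho$ of the list do not enter $\Phi$, however heavy they are.

**Lemma 5.1** (One fit)**.** *There is $\Lambda=\mathrm{poly}(d,m)$ such that, with probability at least $1-p$, the output $H$ of $\mathrm{Fit}(U)$ satisfies*
$$\|H-F\|_{L_2}\le7(k-1)\Omega_r+\Lambda\Phi(U),\qquad\|H-F\|_\infty\le7(k-1)\Omega_r^\infty+\Lambda\Phi(U)/\sqrt r.$$

*Proof.* Write $\Phi:=\Phi(U)$ and $\sigma:=\sigma_*$. Assign unit $i$ to a nearest entry $u(i)$, lying in group $G(i)$. Choose the sign of $v_i$ so that $\|v_i-u(i)\|=\phi_i$. Consider the gated sum
$$f^*(x):=a^\top x+\sum_i\operatorname{sgn}(u(i)^\top x)\,w_iv_i^\top x,\qquad F-f^*=\sum_iw_i\Delta_{v_i,u(i)}.$$

Consider one batch. By (1), the terms with $\phi_i\le\rho$ vanish on the whole batch except with probability $Nk\rho/2<0.01$. By (1) and Markov's inequality, the sum of the other terms has empirical norm at most $10\Phi$ except with probability $0.01$. Least squares is an orthogonal projection of the label vector, so its solution is then within $10\Phi$ of $f^*$ in $\|\cdot\|_N$. By Lemma 4.1, with probability at least $0.97$ the solution is within $\beta_0:=\mathrm{poly}(m)\Phi$ of $f^*$ in $[\cdot]$.

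With probability at least $1-p$, a majority of the batches have this property. The selected solution then has median distance at most $2\beta_0$, so it is within $2\beta_0$ of a good solution. Thus
$$[\widehat f-f^*]\le\beta:=3\beta_0.\tag{5}$$

Let $g$ be the function that Lemma 4.2 associates with $\widehat f-f^*$ and the gates $y_G$. Then
$$H-F=g-\sum_iw_i\Delta_{v_i,y_{G(i)}},$$
with $\|g\|_{L_2}\le\mathrm{poly}(d,m)\Phi$ and $\|g\|_\infty\le\mathrm{poly}(m)\Phi/\sqrt\sigma$. Put $t_i:=\|v_i-y_{G(i)}\|\le\phi_i+11m\sigma$. By (1), it remains to bound $\sum_iw_it_i^{3/2}$ and $2\sum_iw_it_i$.

Call a unit *far* if $\phi_i>\sigma$, and *near* otherwise. Far units have $t_i\le12m\phi_i$, and they are counted in $\Phi$ because $\sigma\ge\rho$. They contribute at most $(12m)^{3/2}\Phi$ to the first sum and $24m\Phi/\sqrt\sigma$ to the second.

Fix a group $G$ whose set $I_G$ of near units is nonempty. Let $W_G$ be their total weight, and let $v$ be the direction of the heaviest one. For $i\in I_G$ put $\theta_i:=\|v_i-v\|\le2m\sigma\le r$, and let $\bar\theta:=\sum_{I_G}w_i\theta_i/W_G$. By the choice of $v$,
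$$\sum_{I_G}w_i\theta_i^{3/2}\le(|I_G|-1)\Omega_r,\qquad\sum_{I_G}w_i\theta_i\le(|I_G|-1)\Omega_r^\infty.\tag{6}$$

Write $\widehat B_G=\sum_{I_G}w_iv_i+E$. We claim that
$$\sigma\|E\|+\|P_v^\perp E\|\le\gamma/\sqrt\sigma,\qquad\gamma:=2\beta+3m\Phi.\tag{7}$$
The vector $E$ consists of the group sum of $\widehat f-f^*$ and the far units assigned to $G$. Some $u\in G$ has $\|P_u^\perp-P_v^\perp\|_{\rm op}\le\|u-v\|\le\sigma$, so by (5) the group sum contributes at most $2\beta/\sqrt\sigma$. A far unit contributes at most $w_i(\sigma+\|v_i-v\|)\le3mw_i\phi_i\le3mw_i\phi_i^{3/2}/\sqrt\sigma$. This proves (7).

Suppose first that $W_G\sigma^{3/2}\le4\gamma$. Near units have $t_i\le12m\sigma$, so those in $G$ contribute at most $\mathrm{poly}(m)\gamma$ and $\mathrm{poly}(m)\gamma/\sqrt\sigma$ to the two sums.

Suppose instead that $W_G\sigma^{3/2}>4\gamma$. Then $\|E\|<W_G/4$. Since $v^\top v_i\ge3/4$ on $I_G$, we have $v^\top\widehat B_G\ge W_G/2$. Hence
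$$\Big\|\frac{\widehat B_G}{\|\widehat B_G\|}-v\Big\|\le\frac{\|P_v^\perp\widehat B_G\|}{v^\top\widehat B_G}\le2\bar\theta+\frac{2\gamma}{W_G\sqrt\sigma}\le4m\sigma+\frac\sigma2.$$
As $\|v-u_G\|\le m\sigma$, step 3 sets $y_G=\widehat B_G/\|\widehat B_G\|$. Therefore $t_i\le\theta_i+2\bar\theta+2\gamma/(W_G\sqrt\sigma)$ on $I_G$.

Jensen's inequality gives $W_G\bar\theta^{3/2}\le\sum_{I_G}w_i\theta_i^{3/2}$, and the case assumption gives $W_G\big(\gamma/(W_G\sqrt\sigma)\big)^{3/2}\le\gamma$. Using $(x+y+z)^{3/2}\le\sqrt3(x^{3/2}+y^{3/2}+z^{3/2})$, we obtain
$$\sum_{I_G}w_it_i^{3/2}\le7\sum_{I_G}w_i\theta_i^{3/2}+5\gamma,\qquad2\sum_{I_G}w_it_i\le6\sum_{I_G}w_i\theta_i+\frac{4\gamma}{\sqrt\sigma}.$$
Apply (6) and sum over the groups. Since $\gamma\le\mathrm{poly}(m)\Phi$ and $\sigma=r/(200m^2)$, both bounds follow. □

**Proposition 5.2** (Learning at resolution $r$)**.** *Let $F\in\mathcal F_{d,k}$, $0<r,\delta\le1/2$, and $\lambda=\log(dk/(r\delta))$. Algorithm 1 uses $r^{-1}\mathrm{poly}(d,k,\lambda)$ examples and $\mathrm{poly}(d,k,1/r,\log(1/\delta))$ operations. It returns a gated sum $H$ with $O(k^2\lambda^3)$ gates such that, with probability at least $1-\delta$,*
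$$\|H-F\|_{L_2}\le7k\,\Omega_r,\qquad\|H-F\|_\infty\le7k\,\Omega_r^\infty.$$

*Proof.* Every call uses fresh examples, so all $2k(\ell+1)+1$ calls succeed with probability at least $1-\delta$. Assume that they do. The list only grows, so each $\phi_i$ and $\Phi$ are nonincreasing.

Consider a round that starts with $\Lambda\Phi>\Omega_r$. Lemma 5.1 gives $\|F-H\|_{L_2}\le7k\Lambda\Phi$. Choose a unit $i$ with $\phi_i>\rho$ and $w_i\phi_i^{3/2}\ge\Phi/k$. By Lemma 4.4, either $\phi_i'\le\rho$ or
$$w_i\phi_i'^2\le7k\Lambda\kappa\Phi=\frac{\sqrt\rho\,\Phi}{4k}\le\frac{\sqrt\rho\,w_i\phi_i^{3/2}}4\le\frac{w_i\phi_i^2}4.$$
So the round halves $\phi_i$ or brings it to at most $\rho$.

Initially $\phi_i\le\sqrt2$, and $\rho=2^{-\ell}$. Each unit can therefore be chosen at most $\ell+1$ times, and at most $\ell$ times if it ends with $\phi_i>\rho$. If the final list had $\Lambda\Phi>\Omega_r$, then every round would choose a unit and some unit would end with $\phi_i>\rho$. That allows fewer than $k(\ell+1)$ rounds, a contradiction. Hence the final list has $\Lambda\Phi\le\Omega_r\le\sqrt r\,\Omega_r^\infty$, and Lemma 5.1 gives both error bounds.

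A fit uses $O(N\log(1/p))$ examples. A search uses $O\big(\nu VJ_0^2\xi^{-2}\log(\nu J_0/p)\big)$ examples, and $\xi^{-2}\le\rho^{-1}\mathrm{poly}(d,k,\lambda)$. By (3), the total is $r^{-1}\mathrm{poly}(d,k,\lambda)$.

After rounding, a basis element of $\mathcal V_s$ has TT rank at most $k^2(s+1)^2(1+4d\nu^2)$, whatever the earlier ranks were. Candidate tensors and tests are formed from these by at most two levels of products and polynomially long linear combinations. All degrees are at most $2T=O(d/\rho^2)$. Lemmas 2.1–2.4 now bound the cost of a search, and a fit needs only linear algebra of polynomial size. □

**Proposition 5.3** (Close pairs cannot be resolved)**.** *Let $0<r\le1/2$, and let $F\in\mathcal F_{d,k}$ have $\Omega_r=\Omega_r(F)>0$. There is $F'\in\mathcal F_{d,k}$ such that every learner using at most $1/(2r)$ examples has $L_2$ error at least $\Omega_r/8$, with probability at least $3/8$, on one of the targets $F$ and $F'$. The same statement holds for $\|\cdot\|_\infty$ with $\Omega_r^\infty/2$.*

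*Proof.* Let units $1$ and $2$ attain the relevant maximum. Label and orient them so that $w_1\ge w_2$ and $\|v_1-v_2\|=\theta_{12}$, and let $\vartheta$ be their angle. Obtain $F'$ by replacing their two terms with $|(w_1v_1+w_2v_2)^\top x|$.

The difference $F-F'$ vanishes unless $v_1^\top x$ and $v_2^\top x$ have opposite signs. There it is at least $2w_2\min\{|v_1^\top x|,|v_2^\top x|\}$. Polar coordinates give
$$\|F-F'\|_{L_2}^2\ge\frac{16w_2^2}\pi\int_0^{\vartheta/2}\sin^2t\,dt\ge\frac{8w_2^2\vartheta^3}{3\pi^3}\ge\frac{w_2^2\theta_{12}^3}{16}.$$
Evaluation at $(v_1-v_2)/\theta_{12}$ gives $\|F-F'\|_\infty\ge w_2\theta_{12}$.

One example distinguishes the targets with probability at most $r/2$. Run the learner on both targets with the same inputs and the same random choices. With probability at least $3/4$ it sees the same labels and returns the same hypothesis. That hypothesis is at least half the distance between $F$ and $F'$ away from one of them. □

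**Theorem 5.4** (Optimal noiseless rate, formal version of Theorem 1.1)**.** *Let $d\ge2$, $k\ge1$, and $0<\epsilon,\delta\le1/2$. Let $F$ be any nonnegative combination of $k$ bias-free ReLUs on $\mathbb R^d$. Algorithm 1 has each of the following guarantees with probability at least $1-\delta$, and it uses $\mathrm{poly}(d,k,1/r,\log(1/\delta))$ operations.*

*(a) With $r=(\epsilon/(5k))^{2/3}$, it uses $\epsilon^{-2/3}\mathrm{poly}(d,k,\log(1/(\epsilon\delta)))$ examples, and $\|H-F\|_{L_2}\le\epsilon\|F\|_{L_2}$.*

*(b) With $r=\epsilon/(5k)$, it uses $\epsilon^{-1}\mathrm{poly}(d,k,\log(1/(\epsilon\delta)))$ examples, and $|H(x)-F(x)|\le\epsilon\|F\|_{L_2}\|x\|$ for all $x\in\mathbb R^d$.*

*(c) If $r\le1/2$ and the distinct lines spanned by the hidden directions are pairwise more than $r$ apart, it uses $r^{-1}\mathrm{poly}(d,k,\log(1/(r\delta)))$ examples, and $H=F$ everywhere.*

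*For $k\ge2$ and success probability $2/3$, every learner needs $\Omega(\epsilon^{-2/3})$ examples for (a), $\Omega(\epsilon^{-1})$ for (b), and $\Omega(1/r)$ for (c).*

*Proof.* Write $F$ as a member of $\mathcal F_{d,k}$ and put $W:=\sum_iw_i$. Since $\mathbb E[F(X)]=\sqrt{2/\pi}\,W$, we have $W\le\sqrt{\pi/2}\,\|F\|_{L_2}$. The smaller weight in a pair is at most $W/2$, so
$$7k\,\Omega_r\le5k\,r^{3/2}\|F\|_{L_2},\qquad7k\,\Omega_r^\infty\le5k\,r\,\|F\|_{L_2}.$$
Proposition 5.2 and homogeneity give (a) and (b). In case (c), $\Omega_r^\infty=0$.

For the lower bounds, take $F=\max\{v_1^\top x,0\}+\max\{v_2^\top x,0\}$ for unit vectors at distance $t\le1/2$, and apply Proposition 5.3 at resolution $t$. Its second target is $F'=\max\{(v_1+v_2)^\top x,0\}$, which is again a positive ReLU sum. Both targets have $L_2$ norm at most $\sqrt2$. With at most $1/(2t)$ examples, the $L_2$ error is at least $t^{3/2}/16$ with probability at least $3/8$ on one of them. The same holds for uniform error $t/4$. For small $\epsilon$ and $r$, choose $t=(23\epsilon)^{2/3}$, $t=6\epsilon$, and $t=2r$, respectively. □

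Part (a) also yields the hypothesis format of Anonymous (2026) with no additional examples. Run it at accuracy $\epsilon/2$ and truncate the Hermite expansion of $H$ at degree $D=O(\epsilon^{-4/3})$. By Lemma 2.1(a), this adds $O(WD^{-3/4})$ to the error, and (2) supplies the coefficients as tensor trains.

## AI USE STATEMENT

An AI system derived the results and wrote this manuscript. The proofs have not been machine-checked or independently reviewed.

## REFERENCES

Anonymous. Fully polynomial learning of positive ReLU sums. Submission to ICLR 2027, 2026.

Martin Anthony and John Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47(3):207–217, 1993.

Sitan Chen, Adam R. Klivans, and Raghu Meka. Efficiently learning one hidden layer ReLU networks from queries. In *Advances in Neural Information Processing Systems*, 2021.

Ilias Diakonikolas and Daniel M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. In *Proceedings of the 66th IEEE Symposium on Foundations of Computer Science*, 2025. arXiv:2411.15669.

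Ilias Diakonikolas, Jelena Diakonikolas, Puqian Wang, and Nikos Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

John H. Halton. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society*, 58(1):57–78, 1962.

Allen Liu and Jerry Li. Clustering mixtures with almost optimal separation in polynomial time. In *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.

Zhengyang Liu and Yonglei Yan. Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329, 2027.

Arvind V. Mahankali, David P. Woodruff, and Ziyu Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. In *15th Innovations in Theoretical Computer Science Conference*, 2024.

Shahar Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), Article 21, 2015.

Ivan V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

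Zhijie Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
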